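\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\one}{\bm{1}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\uth}{\underline{\bm{\theta}}}
\newcommand{\hth}{\hat{\bm{\theta}}}

\title{One score equation per arm: a short proof of robust g-computation
in cluster randomized trials with informative cluster sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cluster randomized trials with informative cluster sizes, the treatment
coefficient of a linear mixed-effects model (LMM) or an exchangeable
generalized estimating equation (GEE) may converge to neither the
individual-average nor the cluster-average treatment effect. Lee, Harhay and Li
showed that adding cluster size and its interaction with treatment, followed by
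g-computation, restores valid inference even when the model is misspecified. We
give a short, self-contained proof of their central limit theorems. With the
added terms, the row sums of the working correlation matrix are a linear
combination of the regressors in each arm. In that direction the working
covariance cancels from the score, leaving the plain residual total, and
randomization then identifies the estimand. One identity handles the LMM, the
GEE and both estimands, without computing an inverse correlation matrix. It also
gives the finite-sample equivalence to model-robust standardization and an
extension to nested correlation structures.

\medskip\noindent\textbf{Keywords:} cluster randomized trial, informative
cluster sizes, g-computation, estimating equations, model misspecification
\end{abstract}

\section{Introduction}

A parallel cluster randomized trial (P-CRT) assigns whole groups, such as
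clinics or schools, to treatment or control. The effect of treatment can be
averaged over individuals, giving the individual-average treatment effect
(iATE), or over clusters, giving the cluster-average treatment effect (cATE).
The two can differ when effects vary with the size of the cluster, a form of
informative cluster size (ICS) \cite{kahan}.

Under ICS, the treatment coefficient from a linear mixed-effects model (LMM) or
an exchangeable generalized estimating equation (GEE) generally estimates
neither effect \cite{wangx}. Remedies include working independence
\cite{wangx}, cluster weights that undo the working correlation
\cite[Remark~1]{wangb}, and model-robust standardization (MRS), which corrects
the predictions with a residual term \cite{li}. Lee, Harhay and Li \cite{lee}
justified a further remedy, ``cluster-size saturated models with
g-computation'' (CS-g): add cluster size and a treatment $\times$ cluster-size
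interaction to the model, then average its predictions. Their main result
(Theorem~1 for the LMM, Theorem~2 for the GEE) is that the studentized CS-g
estimators, centered at the iATE and cATE, are asymptotically standard normal.

Their proof inverts the exchangeable correlation matrix and reduces four score
equations to scalar equations with weight $\{1+(N-1)\rho\}^{-1}$. It centers
these in pairs, splits the outcome into a control outcome and a treatment
effect, and removes the control terms by conditioning on the cluster size $N$.
The two resulting equations are then recombined to eliminate the weight. The
argument closest to ours is their separate proof that CS-g equals MRS
\cite[Theorem~3]{lee}. It obtains zero residual totals in each arm of the
sample, again by inversion, differencing and recombination, and could be joined
to the theory of MRS to give a second route to consistency.

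In this work, we apply the working covariance to the vector of ones instead of
inverting it. The unwanted weight then never appears, and the steps listed above
are replaced by one identity valid in every cluster (Equation~\ref{eq:key}).
Like the original proof, ours depends on $1+(N-1)\rho$ being affine in $N$. The
cancellation device is classical. It underlies Zyskind's column-space criterion
for best linear estimation \cite{zyskind}, and conditions under which regression
predictors in survey sampling need no residual correction
\cite[Section~6.5]{sarndal}, called internal bias calibration by Firth and
Bennett \cite{firth}. Passing from mean-zero residuals in each arm to
consistency is the usual argument for canonical generalized linear models in
individually randomized trials; see \cite{rosenblum} and
\cite[Appendix~A.1]{bartlett}. The theorem belongs to \cite{lee}; our
contribution is its direct derivation from these two ideas.

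We first give the assumptions (Section~\ref{s:assump}), estimands
(Section~\ref{s:estimands}) and estimators (Section~\ref{s:csg}). We then prove
the theorem (Section~\ref{s:proof}), deduce the equivalence to MRS
(Section~\ref{s:mrs}), and close with two extensions (Section~\ref{s:disc}).

\section{Assumptions}\label{s:assump}

The trial has $m$ clusters, indexed by $i$; we drop the index for a generic
cluster. A cluster has a bounded size $N\ge1$, an assignment $Z\in\{0,1\}$,
covariates $\bm X\in\mathbb R^{N\times p}$ and potential outcomes
$\bm Y(0),\bm Y(1)\in\mathbb R^N$. We observe $\bm O=(\bm Y,\bm X,Z,N)$, where
$\bm Y=\bm Y(Z)$.

\medskip
\noindent\textbf{A1.} (\textit{Super-population sampling}) The $m$ copies of
$(\bm Y(0),\bm Y(1),\bm X,Z,N)$ are i.i.d.\ and have finite second moments.

\smallskip
\noindent\textbf{A2.} (\textit{Cluster randomization}) $Z$ is independent of
$(\bm Y(0),\bm Y(1),\bm X,N)$, and $\pi_a=P(Z=a)>0$ for $a=0,1$.

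\medskip
\noindent In \cite{lee}, A1 also requires the members of a cluster to be
identically distributed given $N$. We do not use this.

\section{Treatment Effect Estimands}\label{s:estimands}

Let $\one$ be the $N$-vector of ones. Take $\lambda=N$ or $\lambda=1$, put
$w=\lambda/N$, and define
\begin{equation}\label{eq:estimand}
\Delta_\lambda=\frac{E\left[w\,\one^\top\{\bm Y(1)-\bm Y(0)\}\right]}{E[\lambda]} .
\end{equation}
This is the iATE when $\lambda=N$ and the cATE when $\lambda=1$. The potential
outcomes may depend on $N$ in any way.

\section{CS-g: Working Models and Estimators}\label{s:csg}

\subsection{Cluster-size saturated models}

Under assignment $a$, the design matrix and working mean are
\[
\bm Q(a)=(\one,\ a\one,\ aN\one,\ N\one,\ \bm X),\qquad
\bm\mu(a)=g^{-1}\{\bm Q(a)\bm\beta\}.
\]
Write $\bm Q=\bm Q(Z)$ and $\bm\mu=\bm\mu(Z)$. The link $g$ is canonical for the
variance function $v$, which means that
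\[
\bm U=\partial\bm\mu/\partial\bm\beta^\top=\bm D\bm Q,\qquad
\bm D=\operatorname{diag}\{v(\mu_1),\dots,v(\mu_N)\}.
\]
The working covariance is the invertible matrix
\[
\bm\Sigma=\phi\,\bm D^{1/2}\bm R\,\bm D^{1/2},\qquad
\bm R=(1-\rho)\mathbf I+\rho\one\one^\top ,
\]
where the scale $\phi$ and the correlation $\rho$ are fixed or are functions of
variance parameters $\bm\eta$. A constant working variance is absorbed into
$\phi$. In particular, the LMM with random-intercept variance $\tau^2$ and
residual variance $\sigma^2$ has the identity link, $\bm D=\mathbf I$,
$\phi=\sigma^2+\tau^2$ and $\rho=\tau^2/\phi$. For both the LMM and the GEE, the
weighted score for $\bm\beta$ is
\[
\bm s=w\,\bm U^\top\bm\Sigma^{-1}(\bm Y-\bm\mu).
\]

\subsection{G-computation}

The CS-g estimator is
$\hat\Delta=\sum_i w_i\one^\top\{\hat{\bm\mu}_i(1)-\hat{\bm\mu}_i(0)\}/\sum_i\lambda_i$.
Let $\Pm$ denote the average over clusters, and let
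$\bth=(\Delta,\bm\beta,\bm\eta)$ range over a compact set $\Theta$. Then
$\hat\Delta$ is the first entry of a root $\hth\in\Theta$ of
$\Pm\bm\psi(\bth)=\bm0$, where
\begin{equation}\label{eq:psi}
\bm\psi(\bth)=\begin{pmatrix}
\lambda\Delta-w\,\one^\top\{\bm\mu(1)-\bm\mu(0)\}\\[2pt]
\bm s\\[2pt]
\bm f(\bm O;\bm\beta,\bm\eta)
\end{pmatrix}.
\end{equation}
The block $\bm f$ contains the likelihood or moment equations for $\bm\eta$; its
form is irrelevant below. With $\dot{\bm\psi}=\partial\bm\psi/\partial\bth^\top$
and $\hat{\bm J}=\Pm\dot{\bm\psi}(\hth)$, the sandwich variance estimator is
\[
\hat{\bm V}=\hat{\bm J}^{-1}\,\Pm\{\bm\psi(\hth)\bm\psi(\hth)^\top\}\,\hat{\bm J}^{-\top}.
\]
Appendix~\ref{a:row} compares the first entry of \eqref{eq:psi} with the way it
is displayed in \cite{lee}.

\section{Robust Consistency of CS-g}\label{s:proof}

We use the regularity conditions of \cite{lee}, omitting their bound on second
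derivatives.
\begin{enumerate}
\item[R1.] $E[\bm\psi(\bth)]$ has exactly one zero
$\uth=(\underline\Delta,\underline{\bm\beta},\underline{\bm\eta})$ in $\Theta$,
and it is an interior point.
\item[R2.] $\bm\psi$ is continuously differentiable in $\bth$, and $\bm\psi$ and
$\dot{\bm\psi}$ are bounded on $\Theta$ by a square-integrable function of
$\bm O$.
\item[R3.] $\bm J=E[\dot{\bm\psi}(\uth)]$ is invertible.
\end{enumerate}
Put $\bm V=\bm J^{-1}E[\bm\psi(\uth)\bm\psi(\uth)^\top]\bm J^{-\top}$.
Studentizing presupposes $V_{11}>0$, which is implicit in \cite{lee} and which
we assume throughout.

The following lemma is textbook M-estimation \cite{newey} and has nothing to do
with trials. We include the standard proof for completeness.

\begin{Lemma}\label{l:m}
Under A1 and R1--R3, $m^{1/2}(\hth-\uth)\xrightarrow{d}N(\bm0,\bm V)$ and
$\hat{\bm V}\xrightarrow{P}\bm V$.
\end{Lemma}

\noindent\textit{Proof of Lemma \ref{l:m}.}
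We use the uniform law of large numbers \cite[Lemma~2.4]{newey}: for i.i.d.\
data, if $F(\bm O,\bth)$ is continuous on the compact set $\Theta$ and
$E[\sup_\Theta\|F\|]<\infty$, then $E[F]$ is continuous and
$\sup_\Theta\|\Pm F-E[F]\|\xrightarrow{P}0$. By R2 it applies to $\bm\psi$,
$\dot{\bm\psi}$ and $\bm\psi\bm\psi^\top$. By R1 and compactness,
$\|E[\bm\psi]\|$ is bounded away from zero outside any neighborhood of $\uth$,
so $\hth\xrightarrow{P}\uth$. With probability tending to one, the segment from
$\uth$ to $\hth$ therefore lies in $\Theta$, and
\[
-\Pm\bm\psi(\uth)=\bar{\bm J}\,(\hth-\uth),\qquad
\bar{\bm J}=\int_0^1\Pm\dot{\bm\psi}\{\uth+t(\hth-\uth)\}\,dt .
\]
The uniform law gives $\bar{\bm J},\hat{\bm J}\xrightarrow{P}\bm J$ and
$\Pm\{\bm\psi(\hth)\bm\psi(\hth)^\top\}\xrightarrow{P}
E[\bm\psi(\uth)\bm\psi(\uth)^\top]$. Both claims now follow from R3, the central
limit theorem for $m^{1/2}\Pm\bm\psi(\uth)$, and Slutsky's theorem. $\square$

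\begin{Theorem}[Theorems 1 and 2 of \cite{lee}]\label{t:main}
Assume A1, A2, R1--R3 and at least one of the following:
\begin{enumerate}
\item[(I)] $\rho=0$;
\item[(II)] the link is the identity and the working variance is constant, as in
the LMM;
\item[(III)] the covariates do not vary within a cluster;
\item[(IV)] the mean model is correct:
$E[\bm Y\mid\bm Q]=g^{-1}(\bm Q\bm\beta^*)$.
\end{enumerate}
Then, for both the iATE ($\lambda=N$) and the cATE ($\lambda=1$),
\[
\hat V_{11}^{-1/2}\,m^{1/2}(\hat\Delta-\Delta_\lambda)\xrightarrow{d}N(0,1).
\]
\end{Theorem}

As usual, a correct model in (IV) is one whose parameter space contains the
truth. That is, $\Theta$ contains a point
$\bth^*=(\Delta^*,\bm\beta^*,\bm\eta^*)$ whose entries $\Delta^*$ and
$\bm\eta^*$ solve the first and third blocks of $E[\bm\psi]=\bm0$ at
$\bm\beta^*$. Conditions (I)--(IV) go back to Wang et al.\ \cite{wangb}. As in
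\cite{lee}, the role of (I)--(III) is to make $\bm R$ and $\bm D$ commute.

\medskip
\noindent\textit{Proof of Theorem \ref{t:main}.}
By Lemma~\ref{l:m}, it suffices to show that $\underline\Delta=\Delta_\lambda$.

Under (I), (II) or (III), one of $\bm R$ and $\bm D$ is a multiple of the
identity, so $\bm\Sigma=\phi\bm D\bm R$. Now $\bm R\one=(1-\rho+\rho N)\one$,
and the model has its own intercept and slope in $N$ for each arm. Hence
\begin{equation}\label{eq:span}
\bm Q\bm c_a=\phi\,I\{Z=a\}\,\bm R\one\qquad(a=0,1)
\end{equation}
for vectors $\bm c_a$ common to all clusters, namely
$\bm c_1=\phi(0,1-\rho,\rho,0,\bm0)^\top$ and
$\bm c_0=\phi(1-\rho,0,0,\rho,\bm0)^\top-\bm c_1$. Multiplying by $\bm D$ gives
$\bm U\bm c_a=I\{Z=a\}\bm\Sigma\one$. Since $\bm\Sigma$ is symmetric, it cancels
from the score:
\begin{equation}\label{eq:key}
\boxed{\ \bm c_a^\top\bm s=I\{Z=a\}\,w\,\one^\top(\bm Y-\bm\mu).\ }
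\end{equation}
At $\uth$ the score has mean zero, and so does the right side of \eqref{eq:key}.

Under (IV), $E[\bm Y-\bm\mu\mid\bm Q]=\bm0$ at $\bth^*$. Thus $E[\bm s]=\bm0$
there, $\bth^*=\uth$ by R1, and the right side of \eqref{eq:key} again has mean
zero at $\uth$.

By A2, this mean equals $\pi_aE[w\,\one^\top\{\bm Y(a)-\bm\mu(a)\}]$. In every
case, therefore,
\begin{equation}\label{eq:arm}
E\left[w\,\one^\top\bm\mu(a)\right]=E\left[w\,\one^\top\bm Y(a)\right]
\qquad\text{at }\uth,\quad a=0,1 .
\end{equation}
Substituting \eqref{eq:arm} into the first entry of $E[\bm\psi(\uth)]=\bm0$
gives $\underline\Delta=\Delta_\lambda$. $\square$

\section{Finite-sample equivalence to model-robust standardization}\label{s:mrs}

Given the same fitted model, MRS \cite{li} estimates the mean outcome under
assignment $a$ by
\[
\frac{1}{\sum_i\lambda_i}\sum_{i=1}^m\left[w_i\one^\top\hat{\bm\mu}_i(a)
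+\pi_a^{-1}I\{Z_i=a\}\,w_i\one^\top(\bm Y_i-\hat{\bm\mu}_i)\right],
\]
whereas g-computation keeps only the first term in the brackets.

\begin{Theorem}[Theorem 3 of \cite{lee}, revised version]\label{t:mrs}
Under (I), (II) or (III), the CS-g and MRS estimators coincide.
\end{Theorem}

\noindent\textit{Proof of Theorem \ref{t:mrs}.}
Equation~\eqref{eq:key} holds at every $\bth$. At $\hth$, it shows that the
second terms sum to $\pi_a^{-1}\hat{\bm c}_a^\top\sum_i\hat{\bm s}_i=0$.
$\square$

\section{Discussion}\label{s:disc}

The proof explains the choice of regressors. The cluster-size terms are there to
reproduce the row sums of the working correlation matrix in each arm
(Equation~\ref{eq:span}). Those row sums are affine in $N$ whatever the outcome
distribution may be, so a linear term suffices however the true effect varies
with cluster size.

Two extensions follow. First, \eqref{eq:arm} identifies the two arm means
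separately. Replace the first entry of \eqref{eq:psi} by the pair
$\lambda M_a-w\,\one^\top\bm\mu(a)$, $a=0,1$, and assume R1--R3 for this system.
Lemma~\ref{l:m} and the delta method then give asymptotic normality, with a
consistent variance estimator, for every continuously differentiable contrast of
the arm means, such as a marginal risk ratio or odds ratio.

Second, exchangeability entered only through \eqref{eq:span}. Suppose each
cluster is divided at baseline into subclusters, with working correlation
$\rho_1$ within and $\rho_2$ between subclusters. If individual $k$ belongs to a
subcluster of size $n_k$, then
\[
(\bm R\one)_k=1-\rho_1+(\rho_1-\rho_2)\,n_k+\rho_2N .
\]
Adding $n_k$ and $Zn_k$ to the regressors restores \eqref{eq:span} for suitable
$\bm c_a$. Under (II), both theorems therefore hold for this nested model by the
same proofs. Here $\one$ is generally not an eigenvector of $\bm R$, so the
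scalar cluster weight used in the original proof is unavailable.

\appendix
\section{The first entry of the estimating function}\label{a:row}

Where \eqref{eq:psi} has $\lambda\Delta$, the displays in \cite{lee} have
$(\Pm\lambda)\Delta$ in the sample and $E[\lambda]\Delta$ in the population. The
estimator $\hth$ is the same. Conditions R1--R3 are also the same, because
$(\lambda-E[\lambda])\Delta$ is bounded, linear in $\bth$ and has mean zero. For
the cATE the two forms are identical.

For the iATE, the variance must allow for the randomness of the denominator
$\Pm N$. Estimating $E[N]$ as an extra parameter and applying the delta method
does this, and gives exactly our $\hat V_{11}$. This is how the variance
estimator in \cite{lee} has to be read, since treating $\Pm N$ as a constant can
give the wrong limit.

For example, let $N$ be uniform on $\{1,2\}$ and let $Y_k(a)=a+\epsilon_k$, with
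i.i.d.\ standard normal errors independent of $N$. Fit the model by ordinary
least squares, with no covariates $\bm X$. The first entry of $\bm\psi(\uth)$
vanishes, so the influence function $-\{\bm J^{-1}\bm\psi(\uth)\}_1$ has mean
zero given $N$. Replacing $N\Delta$ by $E[N]\Delta$ adds $(N-E[N])/E[N]$ to this
function. The resulting sandwich converges to $V_{11}+1/9$, while the asymptotic
variance of $m^{1/2}(\hat\Delta-\Delta_\lambda)$ remains $V_{11}$.

\end{document}
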